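\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mR{{\mathbb R}}
\def\mS{{\mathbb S}}
\def\1{{\bf 1}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cK{{\mathcal K}}
\def\cN{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cV{{\mathcal V}}
\def\cZ{{\mathcal Z}}
\def\sg{{\mathsf g}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{\emph{#1}}}

\begin{document}

\title{A proof of the exact capacity formula for \emph{wide} treelike neural networks with generic activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

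Stojnic \cite{Sto} characterized the memory capacity of \emph{wide} treelike committee machines (TCM) under the assumptions of fully lifted random duality theory (fl RDT). Annesi, Malatesta, and Zamponi \cite{AMZ} later computed it by the replica method. We determine this capacity unconditionally, as the infimum of an explicit ratio that depends on the activation only through its Gaussian kernel. The width and the number of inputs per neuron may diverge at arbitrary relative rates, and any margin is allowed. The activation may be any difference of two monotone functions of polynomial growth. This covers \emph{\textbf{ReLU}}, \emph{\textbf{quadratic}}, \emph{\textbf{erf}}, and \emph{\textbf{tanh}}, as well as discontinuous activations such as \emph{\textbf{sign}}, to which the wide formulas of \cite{Sto} do not apply. Below capacity we find the exponential volume of the weights that store every pattern. Above capacity we find the minimal fraction of errors. When the lifting levels of \cite{Sto} are defined, we also prove that each optimized level is an upper bound and that these bounds decrease to the capacity.

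\vspace*{0.2in}\noindent{\bf Index Terms: Wide TCM neural networks; Capacity; Parisi formula; Lifting; Generic activations}.

\section{Introduction}

The memory capacity of a network is the number of labeled patterns that it can store. For a single neuron it is twice the number of weights. A nonlinear hidden layer makes the problem nonconvex, and the sharp answers given for wide layers have rested on unproved assumptions. We remove these assumptions for treelike networks. We first describe the model and then compare our results with earlier work.

\subsection{Architecture of the \emph{wide} treelike networks}

The hidden layer has $d$ neurons. Each reads its own block of $\delta$ input coordinates, so there are $n=d\delta$ weights. As in the optimization problem of \cite{Sto} and in \cite{AMZ}, the weights of each neuron have unit norm:
\[
z=(z_1,\dots,z_d)\in\Sigma\triangleq(\mS^{\delta-1})^d .
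\]
We write $\sigma$ for the uniform probability measure on a sphere or on a product of spheres. The output weights $w\in\{-1,1\}^d$ are fixed, and the activation is $f$. For patterns $x_a=(x_{a1},\dots,x_{ad})\in(\mR^\delta)^d$ with labels $y_a\in\{-1,1\}$, $1\le a\le m$, set
\begin{equation}\label{eq:H}
H_a(z)\triangleq\frac{y_a}{\sqrt d}\sum_{j=1}^d w_jf(x_{aj}\cdot z_j).
\end{equation}
The data set is \emph{memorized with margin} $\kappa\in\mR$ if some $z\in\Sigma$ has $H_a(z)>\kappa$ for all $a$. The usual memory capacity corresponds to $\kappa=0$.

\subsection{Assumptions on the architecture and the data}\label{sec:ass}

Throughout, $Z$ is a standard normal variable.

\noindent\textbf{\emph{Architecture assumptions:}} \textbf{\emph{(i)}} $f=F_1-F_2$, where $F_1,F_2$ are nondecreasing and of polynomial growth, and $f(Z)$ has positive variance. Continuity is not required. \textbf{\emph{(ii)}} Either $\sum_jw_j=0$, as in \cite{Sto}, or $\mE f(Z)=0$. Centering $f$ then leaves (\ref{eq:H}) unchanged, and rescaling $f$ only changes the unit of $\kappa$. We therefore take $\mE f(Z)=0$ and $\mE f(Z)^2=1$.

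\noindent\textbf{\emph{Data assumptions:}} \textbf{\emph{(i)}} The $x_{aj}$ are independent standard Gaussian vectors. \textbf{\emph{(ii)}} The labels are deterministic and arbitrary. By conditioning, this covers random labels independent of the patterns.

\noindent\textbf{\emph{Scaling:}} Limits are taken along an arbitrary sequence with
\begin{equation}\label{eq:regime}
d\to\infty,\qquad \delta\to\infty,\qquad m/n\to\alpha\in(0,\infty).
\end{equation}
By a diagonal argument, this includes the order of limits in \cite{Sto,AMZ}, where $n\to\infty$ first and $d\to\infty$ second.

\subsection{Relation to prior work}

\underline{\emph{Single neurons:}} The capacity $2$ is classical \cite{Cover}. Gardner's formula \cite{Gar} for the volume of solutions at nonnegative margin was proved in \cite{ST}. Recently, OpenAI \cite{OAI1} proved a Parisi formula for the spherical perceptron with any bounded continuous potential, and \cite{OAI2} obtained a sharp feasibility threshold at margin $-1$. Chen and Mourrat \cite{CM1} give a Hamilton--Jacobi treatment of perceptrons and discuss concurrent proofs. These are the closest rigorous results that we know of. They concern constraints on linear projections of one weight vector.

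\underline{\emph{Bounds for treelike networks:}} Counting gives an $O(\log d)$ upper bound for sign activations \cite{MD}. Upper bounds at fixed width were derived by plain and partially lifted RDT in \cite{Sto1,Sto2,Sto3}.

\underline{\emph{Replica methods:}} Sign activations were studied in \cite{BHS,EKTVZ}, and \cite{MZ} predicted a capacity of order $\sqrt{\log d}$. For continuous activations, \cite{BMZ,ZP} computed the wide limit with at most one step of replica symmetry breaking, and \cite{ZP} identified the role of the kernel. The full replica symmetry breaking prediction is in \cite{AMZ}. These computations take all hidden neurons to have the same overlaps.

\underline{\emph{Fully lifted RDT:}} The main result of \cite{Sto}, its Theorem 2, expresses memorization through the sign of a dual functional at a stationary point. It assumes the ``complete sfl RDT frame'' and leaves the lifting level $r$ unspecified. The wide capacity is then obtained by sending $d\to\infty$ inside the functional, and convergence in $r$ is observed numerically for $r\le3$.

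\subsubsection{Contributions}

Let $\xi(t)=\mE f(Z)f(Z')$, where $Z,Z'$ are jointly Gaussian standard normals with correlation $t$. Let $B$ be a standard Brownian motion. For a nondecreasing $\gamma:[0,1)\to[0,\infty)$, set
\begin{equation}\label{eq:SE}
\cS(\gamma)\triangleq\frac12\int_0^1\frac{dt}{\int_t^1\gamma(s)\,ds},\qquad
\cE_\kappa(\gamma)\triangleq\inf\Big\{\frac12\mE\int_0^1\gamma u^2\,d\xi\ :\ B_1+\int_0^1\gamma u\,d\xi\ge\kappa\ \text{a.s.}\Big\}.
\end{equation}
The controls $u=(u_t)$ are progressively measurable for the filtration of $(B_{\xi(t)})$. Let $\Gamma$ be the set of such $\gamma$ for which $\int\gamma\,d\xi$ and $\cS(\gamma)$ are finite.

\underline{\emph{A summary of the main results:}} \textbf{\emph{(i)}} The capacity per weight converges in probability to
\begin{equation}\label{eq:cap}
\boxed{\ \alpha_c(\kappa)\triangleq\inf_{\gamma\in\Gamma}\frac{\cS(\gamma)}{\cE_\kappa(\gamma)}\in(0,\infty)\ }
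\end{equation}
(Theorem \ref{thm:cap}). \textbf{\emph{(ii)}} Below $\alpha_c$, the volume of exact solutions is given by the infimum of the functional predicted in \cite{AMZ}. Above $\alpha_c$, the minimal number of errors per weight has an explicit positive limit (also Theorem \ref{thm:cap}). \textbf{\emph{(iii)}} The free energy of every bounded Lipschitz loss obeys a Parisi formula (Theorem \ref{thm:free}). \textbf{\emph{(iv)}} If $\xi'(1)<\infty$, the optimized lifting levels of \cite{Sto} decrease to $\alpha_c$ (Theorem \ref{thm:lift}). All of these statements concern the wide limit; we make no claim at fixed $d$.

\underline{\emph{Origin of the methods:}} We rely on Panchenko's theory of overlap arrays \cite{Pan1,Pan2}. Our free energy upper bound follows Mourrat's contact point argument \cite{Mou}, in the form used in \cite{OAI1}, where the pattern density is the time variable and overlap laws are compared by their tail integrals. The lower bound is a cavity argument in the spirit of \cite{ASS}. The passage to hard constraints adapts Talagrand's method of adding one constraint at a time \cite{Tal}. Three further ingredients handle the wide network. A convex order argument replaces the assumption that all neurons have equal overlaps. Restriction to a random hyperplane bounds the cavity increment by one use of Jensen's inequality, uniformly in $d$. A repair step turns near solutions into exact ones with no loss of exponential volume, even when $f$ has jumps.

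\section{Mathematical formalism of memorization}

We study the volume of solutions and the minimal number of errors,
\[
\cV_\kappa\triangleq\sigma\{z:\ H_a(z)>\kappa\text{ for all }a\},\qquad N_\kappa\triangleq\min_{z\in\Sigma}\#\{a:\ H_a(z)<\kappa\}.
\]
If $\cV_\kappa>0$ the data set is memorized, and if $N_\kappa>0$ it is not, however ties are treated.

The Hermite expansion of $f$ gives $\xi(t)=\sum_{p\ge1}\hat f_p^2t^p$ with $\xi(1)=1$. Hence $|\xi(t)|\le|t|$, and $\xi$ is a convex increasing bijection of $[0,1]$. For $z,z'\in\Sigma$, put
\[
R_j=z_j\cdot z'_j,\qquad R=\frac1d\sum_jR_j,\qquad K=\frac1d\sum_j\xi(R_j)=\mE H_a(z)H_a(z').
\]
If $Z,Z'$ have correlation $\cos\phi$, $\phi\in[0,\pi]$, and $I$ is a half-line with endpoint $b$, Rice's formula for the number of crossings of level $b$ gives
\begin{equation}\label{eq:rice}
\mP(\1_I(Z)\ne\1_I(Z'))\le\frac\phi\pi e^{-b^2/2}.
\end{equation}
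For nondecreasing $F$, the sets $\{F>s\}$ are half-lines and
\begin{equation}\label{eq:cake}
F(x)-F(x')=\int\big(\1_{\{F>s\}}(x)-\1_{\{F>s\}}(x')\big)\,ds .
\end{equation}
Minkowski's inequality then yields $1-\xi(t)\le C\sqrt{1-t}$. Consequently, Gaussian processes with covariance $K^p$ have continuous versions, and $\gamma_0(t)\triangleq(1-t)^{-1/4}$ belongs to $\Gamma$.

We fix $T\triangleq\log^2d$ and let $X_j$ be the $m\times\delta$ matrix with rows $x_{aj}$. Constants $c,C$ never depend on $d,\delta,m$. The first lemma is a substitute for continuity of $f$.

\begin{lemma}\label{lem:cont}
For $r\in(0,1)$, let $\Omega(r)$ be the supremum of $\frac1m\sum_a\min(1,|H_a(z)-H_a(z')|)$ over $z,z'\in\Sigma$ with $\max_j|z_j-z_j'|\le r$. Then $\limsup\mE\Omega(r)\le Cr^{1/4}$.
\end{lemma}
\begin{proof}
Let $M_j=\max_{z_j}\#\{a:|x_{aj}\cdot z_j|>T\}$. If $M_j\ge k$, some $k$ rows of $X_j$ form a matrix of norm at least $T\sqrt k$. For $k\ge16\delta/T^2$ and large $d$, Gaussian concentration bounds the probability of this by
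\[
\binom mke^{-kT^2/8}\le(CdT^2e^{-T^2/8})^k\le2^{-k}.
\]
So $\mE\sum_jM_j\le d(16\delta/T^2+1)=o(m)$, and we may clip the argument of $f$ to $[-T,T]$. By the triangle inequality we may also replace $f$ by $F\in\{F_1,F_2\}$.

Fix a half-line $I$ with endpoint $b$ and set
\[
D_a=d^{-1/2}\sum_jy_aw_j\big(\1_I(x_{aj}\cdot z_j)-\1_I(x_{aj}\cdot z_j')\big),\qquad v=\max(1/d,\,re^{-b^2/2}).
\]
Each difference of indicators is centered and, by (\ref{eq:rice}), has variance at most $v$. With independent random signs $\epsilon_a$, symmetrization and contraction give
\[
\mE\sup\sum_a|D_a|\le m\sqrt v+2\,\mE\sup\sum_a\epsilon_aD_a .
\]
The last supremum splits over $j$. The functions in one block have uniform $L^2$ covering numbers at most $(C/\epsilon)^{C\delta}$. The maximal inequality for such classes \cite[Section 3.5]{GN} bounds the contribution of a block by
\[
Cd^{-1/2}\big(\sqrt{mv\delta\log(e/v)}+\delta\log(e/v)\big).
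\]
Therefore $\mE\sup\frac1m\sum_a|D_a|\le Cv^{1/4}$. Integrating as in (\ref{eq:cake}) over $F(-T)<s<F(T)$ gives at most $Cr^{1/4}\int e^{-b^2/8}dF(b)+Cd^{-1/4}T^C$.
\end{proof}

\subsection{Connecting memorization and \emph{free energy}}

For a bounded Lipschitz loss $\ell$, define
\[
\cZ(\ell)\triangleq\int_\Sigma e^{-\sum_a\ell(H_a(z))}\,d\sigma(z),\qquad {\mathcal L}(\ell)\triangleq\frac1n\inf_{z}\sum_a\ell(H_a(z)).
\]
A product of $d$ caps of radius $r$ has measure at least $(r/3)^n$. Hence, for $\beta>0$,
\begin{equation}\label{eq:sand}
{\mathcal L}(\ell)\le-\frac{\log\cZ(\beta\ell)}{\beta n}\le{\mathcal L}(\ell)+C_\ell\,\Omega(r)+\frac{\log(3/r)}\beta .
\end{equation}
The free energy thus determines the minimal loss. It cannot distinguish $o(n)$ errors from none, and Section \ref{sec:hard} closes that gap.

\section{Network memorization through overlap laws}

\subsection{Basics of the variational functionals}

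Let $\gamma\ge0$ be nondecreasing with $|\gamma|\triangleq\int_0^1\gamma\,d\xi<\infty$. Write $\lambda_\gamma(t)=\int_t^1\gamma(s)\,ds$ and
\[
\cE(\ell,\gamma)\triangleq\inf_u\mE\Big[\ell(Y^u_1)+\frac12\int_0^1\gamma u^2d\xi\Big],\qquad Y^u_t=B_{\xi(t)}+\int_0^t\gamma u\,d\xi .
\]
We call $\frac12\mE\int\gamma u^2d\xi$ the \emph{cost} of $u$. For a step function $\gamma$, the usual verification argument \cite{AC,OAI1} gives $\cE(\ell,\gamma)=\Phi(0,0)$, where $\Phi(1,\cdot)=\ell$ and
\begin{equation}\label{eq:rec}
\Phi(t,x)=-\frac1c\log\mE\exp\Big(-c\,\Phi\big(t',x+\sqrt{\xi(t')-\xi(t)}\,Z\big)\Big)\quad\text{if $\gamma=c$ on $[t,t')$}.
\end{equation}
For $c=0$ this is read as a plain expectation.

\begin{lemma}\label{lem:E}
\emph{(i)} $\cE(\ell,\gamma)$ is nonincreasing in $\gamma$, and $\cE(b\ell,\gamma)=b\,\cE(\ell,b\gamma)$ for $b>0$. If $\ell$ is $L$-Lipschitz, then $|\cE(\ell,\gamma)-\cE(\ell,\gamma')|\le\frac32L^2\int|\gamma-\gamma'|\,d\xi$.

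\emph{(ii)} With $\ell^\kappa(x)=\min(1,(\kappa-x)_+)$, one has $\cE(b\ell^\kappa,\gamma)\uparrow\cE_\kappa(\gamma)$ as $b\uparrow\infty$.

\emph{(iii)} Let $|\gamma|>0$ and $v_\kappa=\mE(\kappa-Z)_+^2$. Then $1/(2|\gamma|)\le\cS(\gamma)$ and, for $\epsilon>0$,
\[
\frac{v_\kappa}{2|\gamma|}\le\cE_\kappa(\gamma)\le(1+\kappa^2)\cS(\gamma),\qquad \cE_{\kappa+\epsilon}(\gamma)\le\big(1+\epsilon v_\kappa^{-1/2}\big)^2\cE_\kappa(\gamma).
\]
In particular, $\alpha_c(\kappa)$ is positive, finite, nonincreasing, and continuous.
\end{lemma}
\begin{proof}
(i) If $\gamma'\le\gamma$, the control $u\gamma'/\gamma$ reproduces the drift of $(\gamma',u)$ at no greater cost. Scaling is the substitution $u\mapsto bu$. Clipping $u$ to $[-L,L]$ does not increase the objective, and comparing the two objectives at a clipped control gives the last bound.

(ii) The limit is at most $\cE_\kappa(\gamma)$. If it is finite, nearly optimal controls have bounded cost, so their endpoints are bounded in $L^2$. They also satisfy $\mE\ell^\kappa(Y_1^u)\to0$, and hence $\mE(\kappa-Y^u_1)_+\to0$. This expectation and the cost are continuous convex functions of $u$. A weak limit is therefore feasible in (\ref{eq:SE}), with cost at most the limit.

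(iii) A feasible control satisfies $(\kappa-B_1)_+^2\le|\gamma|\int\gamma u^2d\xi$, which gives the lower bound. Adding the constant $\epsilon/|\gamma|$ to it raises the margin by $\epsilon$ and raises the square root of the cost by at most $\epsilon/\sqrt{2|\gamma|}$. This gives the last inequality. Finally, put $\Lambda(t)=\int_t^1\gamma\,d\xi\ge\xi'(t)\lambda_\gamma(t)$, so that $\frac1{2|\gamma|}\le\frac12\int d\xi/\Lambda\le\cS(\gamma)$. If $\cS(\gamma)<\infty$, the control $u_t=\kappa/|\gamma|-\int_0^tdB_{\xi(s)}/\Lambda(s)$ has $Y^u_1=\kappa$ and cost $\frac{\kappa^2}{2|\gamma|}+\frac12\int d\xi/\Lambda$.
\end{proof}

We identify a probability measure $\mu$ on $[0,1]$ with its distribution function $\mu(t)$. Let $V(\ell,\nu)$ denote $\cE(\ell,\nu)$ computed with the identity in place of $\xi$. A time change gives $\cE(\ell,\mu)=V(\ell,\xi_*\mu)$, where $\xi_*\mu$ is the image of $\mu$ under $\xi$. For $c\ge0$, put
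\[
S_c(\mu)\triangleq\frac12\int_0^1\Big(\frac1{c+\lambda_\mu(t)}-\frac1{c+1-t}\Big)dt,\qquad S\triangleq S_0 .
\]
The functional $S$ is the Crisanti--Sommers entropy \cite{CS}. For $c>0$, $S_c$ is convex and weakly continuous, and $S_c\uparrow S$ as $c\downarrow0$. Moreover,
\begin{equation}\label{eq:quad}
V(\ell_c,\mu)=S_c(\mu)\qquad\text{for}\qquad\ell_c(x)\triangleq\frac{x^2}{2c}-\frac12\log\frac{1+c}c .
\end{equation}
Indeed, $\frac{x^2}{2(c+\lambda_\mu(t))}+\frac12\int_t^1\frac{ds}{c+\lambda_\mu(s)}$ solves the Bellman equation $\partial_t\Phi+\frac12\Phi''-\frac12\mu(t)\Phi'^2=0$. We will also use the implication
\begin{equation}\label{eq:SS}
\lambda_\gamma(t)\ge\lambda_\mu(t)+\theta(1-t)^{3/4}\ \text{for all }t\quad\Longrightarrow\quad\cS(\gamma)\le S(\mu)+2\log(1+1/\theta).
\end{equation}
It follows by integrating $\frac1{\lambda+x}\le\frac1\lambda-\frac1{1-t}+\frac1{1-t+x}$, which holds for $\lambda\le1-t$ and $x\ge0$.

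Let $Q_\nu$ be the quantile function of $\nu$. Its tail integral
\begin{equation}\label{eq:tail}
\cT_\nu(s)\triangleq\int_s^1Q_\nu=\min_b\Big[(1-s)b+\int(x-b)_+\,d\nu(x)\Big]
\end{equation}
is concave in $s$. The next lemma is a quantitative form of the order property used in \cite{OAI1}.

\begin{lemma}\label{lem:order}
If $\ell$ is bounded and $L$-Lipschitz, then $V(\ell,\nu)\le V(\ell,\nu')+\frac12L^2\max_s(\cT_\nu(s)-\cT_{\nu'}(s))$.
\end{lemma}
\begin{proof}
We may take $\ell$ smooth. Average both quantile functions over the cells $[\zeta_l,\zeta_{l+1})$ of a fine grid. This preserves the tail integrals at the grid points, so by Lemma \ref{lem:E}(i) it suffices to treat step quantiles with values $Q_0\le\dots\le Q_k$. Raising $Q_l$ lowers the coefficient in the Bellman equation from $\zeta_{l+1}$ to $\zeta_l$ near time $Q_l$. Linearizing that equation gives
\[
\frac{\partial V}{\partial Q_l}=\frac12(\zeta_{l+1}-\zeta_l)\pi_l,\qquad\pi_l=\mE\,\Phi'(Q_l,Y_{Q_l})^2,
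\]
where $Y$ is the optimal process. Since $\Phi'(t,Y_t)$ is a martingale bounded by $L$, we have $0\le\pi_0\le\dots\le\pi_k\le L^2$. Along the segment between the two quantile functions, the derivative of $V$ is thus $\frac12\sum_l(\pi_l-\pi_{l-1})(\cT_\nu-\cT_{\nu'})(\zeta_l)$, with $\pi_{-1}=0$. This proves the claim.
\end{proof}

\subsection{Basics of cascades and overlap identities}

Given $0=\zeta_0<\zeta_1<\dots<\zeta_k<\zeta_{k+1}=1$, let $(v_\omega)_{\omega\in{\mathbb N}^k}$ be the Ruelle cascade with these parameters. Write $\omega\wedge\omega'$ for the depth of the last common ancestor of two leaves. We use two known facts.

\step{Fact A} (\cite[Chapter 2 and Theorem 4.4]{Pan2}, \cite{PT}, \cite[Section 2]{OAI1}). Attach independent Gaussian marks to the non-root vertices. Let $\Psi_k(\omega)$ be a fixed function, of at most linear growth, of the marks on the path to $\omega$. Set $\Psi_{l-1}=\zeta_l^{-1}\log\mE_le^{\zeta_l\Psi_l}$, where $\mE_l$ integrates the mark at depth $l$. Then $\log\sum_\omega v_\omega e^{\Psi_k(\omega)}$ has mean $\Psi_0$, and its variance is bounded in terms of $\zeta$ alone. Two samples from the weights proportional to $v_\omega e^{\Psi_k(\omega)}$ satisfy $\omega\wedge\omega'\ge l$ with averaged probability $1-\zeta_l$.

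\medskip
For a weakly exchangeable positive semidefinite array $(Q_{ii'})$ with unit diagonal, define
\[
D_P\triangleq\max_{k,p\le P}\ \sup_{|\phi|\le1}\Big|k\,\mE[\phi Q_{1,k+1}^p]-\mE\phi\ \mE Q_{12}^p-\sum_{i=2}^k\mE[\phi Q_{1i}^p]\Big|,
\]
where $\phi$ is a function of $(Q_{ii'})_{i,i'\le k}$. The Ghirlanda--Guerra identities say that $D_P=0$ for all $P$.

\step{Fact B} (\cite{Pan1}, \cite[Theorems 2.13--2.17]{Pan2}). Under these identities, $Q_{12}\ge0$. Let $\nu$ be its law, and let finitely supported laws $\nu'$ converge to $\nu$. Then the off-diagonal array is the limit in law of the arrays $(q_{\omega^i\wedge\omega^{i'}})$. Here $\nu'$ gives mass $\zeta_{l+1}-\zeta_l$ to $q_l$, with $q_0<\dots<q_k$, and the $\omega^i$ are sampled from the corresponding cascade.

\medskip
Now let $G$ be a random probability measure on a space with a positive semidefinite kernel $Q$ of unit diagonal. Brackets denote averages over independent samples from $G$. The array $(Q_{ii'})$ of these samples is considered under $\mE\av\cdot$, and $\nu$ is the law of $(Q_{12})_+$. Let $\sg$ be an independent centered Gaussian process with covariance $Q$.

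\begin{lemma}\label{lem:GG}
\emph{(i)} Let $\ell$ be bounded Lipschitz or equal to $\ell_c$, and let $\eta>0$. For all $P\ge P_0(\ell,\eta)$ and every $(G,Q)$,
\[
\big|\mE\log\av{e^{-\ell(\sg)}}+V(\ell,\nu)\big|+\mE\av{(Q_{12})_-}\le\eta+PD_P .
\]
\emph{(ii)} Let $G\propto\exp(\sum_{p\le P}s_p\sg_p)\,G_0$, where the centered Gaussian processes $\sg_p$ have covariances $Q^p$ and are independent of each other and of $G_0$. Let $\vartheta(s)$ be the logarithm of the normalizing constant, and $\bar\vartheta=\mE\vartheta$. Then $\partial_p\bar\vartheta$ is $s_p$ times a number in $[0,1]$. If all $s_p>0$ and $\mE|\vartheta-\bar\vartheta|\le v$ at $s$ and at all $s\pm re_p$, then
\[
D_P\le\sum_{p\le P}\frac{2+6v+\nabla_p}{rs_p},\qquad\nabla_p\triangleq\bar\vartheta(s+re_p)+\bar\vartheta(s-re_p)-2\bar\vartheta(s).
\]
For $0<r\le\tau$, the average of $\nabla_p$ over $s\in[\tau,2\tau]^P$ is at most $3r^2$.
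\end{lemma}
\begin{proof}
(i) By Jensen's inequality, $\mE\log^2\av{e^{-\ell(\sg)}}\le C$. So the left side is bounded, and the logarithm can be replaced by a polynomial with uniformly small mean error. The moments of $\av{e^{-\ell(\sg)}}$ are expectations of continuous functions of finitely many $Q_{ii'}$. A sequence of counterexamples with $P\to\infty$ would have $D_P\to0$, and a subsequential limit of its arrays would satisfy Fact B. For a cascade array with unit diagonal, Fact A and (\ref{eq:rec}) identify the logarithmic functional with $-V(\ell,\nu')$; the residual variance $1-q_k$ is integrated inside the logarithm and gives the step with $c=1$. As $V(\ell,\cdot)$ is continuous, the left side tends to zero, a contradiction.

(ii) Gaussian integration by parts gives $\partial_p\bar\vartheta=s_p(1-\mE\av{Q_{12}^p})$, and $\av{Q_{12}^p}\in[0,1]$. This also gives the bound on the average of $\nabla_p$. The same integration by parts shows that the expression in $D_P$ equals $|\mE\av{\phi\,(\sg_p-\mE\av{\sg_p})}|/s_p$, with $\sg_p$ evaluated at the first sample. This is at most $2\mE\av{|\sg_p-b|}/s_p$ for any constant $b$. By Jensen's inequality,
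\[
r\av{|\sg_p-b|}\le\log2+\max_\pm\big[\vartheta(s\pm re_p)-\vartheta(s)\mp rb\big].
\]
Take $2rb=\bar\vartheta(s+re_p)-\bar\vartheta(s-re_p)$. The right side then has mean at most $\log2+\nabla_p/2+3v$.
\end{proof}

\subsection{Fitting the wide network into the overlap framework}

\begin{theorem}\label{thm:free}
Under the assumptions of Section \ref{sec:ass}, for every bounded Lipschitz $\ell$,
\[
\frac1n\log\cZ(\ell)\longrightarrow\cP(\ell)\triangleq\inf_\mu\big[S(\mu)-\alpha\,\cE(\ell,\mu)\big]
\]
in mean and in probability. The infimum is over probability measures on $[0,1]$.
\end{theorem}
\begin{proof}
By bounded differences it suffices to treat the mean.

\step{(i) Perturbations.} Fix $c,\eta>0$. Take $P$ as in Lemma \ref{lem:GG}(i) for both $\ell$ and $\ell_c$. We allow the spheres to lie in spaces of dimensions $1\le\delta_j\le\delta$, and we use a Poisson$(tm)$ number of patterns, $t\in[0,1]$, extending the labels arbitrarily. To the exponent we add independent Gaussian perturbations
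\[
\sum_{p\le P}s_p\sg_p(z)+\sum_{j\le d}\sum_{p\le P}s_{jp}\sg_{jp}(z_j),
\]
where $\sg_p$ has covariance $K^p$ and $\sg_{jp}$ has covariance $R_j^p$. The $s_{jp}$ are independent and uniform on $[\tau_0,2\tau_0]$, for a constant $\tau_0$, and they are part of the disorder. The vector $s$ is a parameter. Put $\tau=n^{1/3}$. For $s\in[\tau,2\tau]^P$, Jensen's inequality shows that the perturbations raise the mean log partition function by an amount in $[0,2P(\tau^2+d\tau_0^2)]$. This is $o(n)$ because $\delta\to\infty$. Poissonization at $t=1$ changes it by $O(\sqrt m)$.

In step (iii) we also add a cascade field. The estimates of the present step hold with or without it, uniformly in its strength, in $t$, and in the $\delta_j$.

Fix $j$ and condition on all disorder except the processes $\sg_{jp}$. Apply Lemma \ref{lem:GG}(ii) with $Q=R_j$ and $r=\sqrt{\tau_0}$. The Gaussian Poincar\'e inequality allows $v=3\sqrt P\tau_0$. The average of $D_P$ over $(s_{jp})_p$ is therefore $O(\tau_0^{-1/2})$, and we choose $\tau_0$ so that it is at most $\eta/P$. Let $\mu_j$ be the law of $(R_j)_+$ under $\mE\av\cdot$, and let $g'$ be a fresh standard Gaussian vector. Lemma \ref{lem:GG}(i), (\ref{eq:quad}), and the convexity of $S_c$ give
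\begin{equation}\label{eq:unit}
\mE\av{(R_j)_-}\le2\eta,\qquad\cD_j\triangleq-\mE\log\av{e^{-\ell_c(g'\cdot z_j)}}\ge S_c(\mu_j)-2\eta .
\end{equation}
Jensen's inequality also gives $0\le\cD_j\le1/(2c)$.

Next take $Q=K$, with no conditioning. For $|s|=O(\tau)$, the log partition function has variance $O(n)$ by the Efron--Stein inequality. The patterns and their number contribute $O(m)$, the processes $\sg_p$ contribute at most $|s|^2$, and the cascade contributes $O(1)$ by Fact A. The perturbation $\psi$ of one neuron contributes $O(1)$, since inserting it adds $\log\av{e^\psi}$, which has bounded second moment. With $r=n^{1/4}$, Lemma \ref{lem:GG}(ii) gives
\begin{equation}\label{eq:DP}
D_P\le Cn^{-7/12}\Big(\sqrt n+\sum_p\nabla_p\Big),\qquad s\in[\tau,2\tau]^P .
\end{equation}
For a fresh pattern $a$ and any $z^1,\dots,z^k$, the vector $(H_a(z^i))_{i\le k}$ is a sum of $d$ independent centered vectors with third moments $O(d^{-3/2})$, and its covariance is given by $K$. The central limit theorem thus holds uniformly in the points. Approximating the logarithm by a polynomial, we may replace $H_a$ by $\sg$. With $\nu$ the law of $K_+$, we get
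\begin{equation}\label{eq:pattern}
\big|\mE\log\av{e^{-\ell(H_a)}}+V(\ell,\nu)\big|\le\eta+PD_P+o(1).
\end{equation}

\step{(ii) Lower bound.} Write $\cF(\vec\delta)$ for the mean log partition function with dimensions $\vec\delta=(\delta_j)$. We first show that, if $N=\delta_j\ge2$,
\begin{equation}\label{eq:slice}
\cF(\vec\delta)-\cF(\vec\delta-e_j)\ge\cD_j-\epsilon_N,
\end{equation}
where the numerical sequence $\epsilon_N$ tends to zero. For $g\in\mR^N$, let $\sigma_g$ be the uniform probability measure on $\mS^{N-1}\cap g^\perp$. Put $c_N=|\mS^{N-2}|/|\mS^{N-1}|\sim\sqrt{N/2\pi}$. For $\varphi\ge0$,
\[
\int_{\mR^N}\frac{c_N}{|g|}\int\varphi(g,z)\,d\sigma_g(z)\,dg=\int_{\mS^{N-1}}\int_{z^\perp}\varphi(g,z)\,dg\,d\sigma(z).
\]
Indeed, both sides define orthogonally invariant measures on $\{g\perp z\}$ with the same marginal for $|g|$. Now let $g=g'+\sqrt c\,g''$, with $g',g''$ independent standard Gaussian vectors. Averaging over $g''$, the identity gives
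\[
\mE_{g''}\Big[\frac{c_N}{|g|}\,\sigma_g(dz)\Big]=\frac{e^{-(g'\cdot z)^2/2c}}{\sqrt{2\pi c}}\,\sigma(dz)=\frac{e^{-\ell_c(g'\cdot z)}}{\sqrt{2\pi(1+c)}}\,\sigma(dz).
\]
By rotational invariance, restricting $z_j$ to $g^\perp$ produces the model with dimensions $\vec\delta-e_j$. Jensen's inequality in $g''$ now proves (\ref{eq:slice}), with $\epsilon_N=\mE\log(|g'|/(\sqrt{2\pi}c_N))$.

We grow the whole network at once. At time $t$, let the $\delta_j-1$ be independent Binomial$(\delta-1,t)$ variables, and let $s$ be uniform on $[\tau,2\tau]^P$. Denote the average over $\vec\delta$ and $s$ by $\mE'$, and set $\phi(t)=\mE'\cF$. Then $\phi(0)\ge0$, $\phi(1)=\mE\log\cZ(\ell)+o(n)$, and
\[
\phi'(t)=\mE'\Big[\sum_j\frac{\delta_j-1}t\big(\cF(\vec\delta)-\cF(\vec\delta-e_j)\big)+m\,\mE\log\av{e^{-\ell(H_a)}}\Big],
\]
where $a$ is a fresh pattern. We have $\mE'|\frac{\delta_j-1}{t\delta}-1|\le\delta^{-1}+(t\delta)^{-1/2}$. Also, $\mE'\frac{\delta_j-1}{t\delta}|\epsilon_{\delta_j}|$ is bounded and tends to zero for each $t>0$. Finally, $\mE'D_P=o(1)$ by (\ref{eq:DP}) and the last part of Lemma \ref{lem:GG}. Put $\bar\mu=\frac1d\sum_j\mu_j$. From (\ref{eq:unit}), (\ref{eq:pattern}), (\ref{eq:slice}), and the convexity of $S_c$,
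\begin{equation}\label{eq:low}
\frac1n\mE\log\cZ(\ell)\ge\int_0^1\mE'\big[S_c(\bar\mu)-\alpha V(\ell,\nu)\big]dt-(2+\alpha)\eta-o(1).
\end{equation}

It remains to relate $\nu$ to $\bar\mu$. Pointwise,
\[
K_+\le\frac1d\sum_j\xi((R_j)_+)+\frac1d\sum_j(R_j)_- .
\]
Jensen's inequality over $j$ in (\ref{eq:tail}) gives $\cT_\nu\le\cT_{\xi_*\bar\mu}+2\eta$. If $L$ is the Lipschitz constant of $\ell$, Lemma \ref{lem:order} yields $V(\ell,\nu)\le\cE(\ell,\bar\mu)+L^2\eta$. Letting $\eta\to0$ in (\ref{eq:low}),
\[
\liminf\frac1n\mE\log\cZ(\ell)\ge\min_\mu\,[S_c(\mu)-\alpha\cE(\ell,\mu)].
\]
As $c\downarrow0$, these continuous functions on a compact space increase, so their minima converge to $\cP(\ell)$.

\step{(iii) Upper bound: the initial condition.} It suffices to consider $\mu$ with masses $\zeta_{l+1}-\zeta_l$ at points $0=q_0<q_1<\dots<q_k<1$. Indeed, any measure can be approximated by these by moving mass to the left, which does not increase $S$. Write $\cT_l=\cT_\mu(\zeta_l)$.

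Take all $\delta_j=\delta$. Enlarge the state to $(z,\omega)$, with reference measure $\sigma\otimes(v_\omega)$. For $h\in[0,\infty)^k$, add to the exponent
\[
\sqrt\delta\sum_jU_j(\omega)\cdot z_j-\frac n2\sum_lh_l,\qquad U_j(\omega)=\sum_{l=1}^k\sqrt{h_l}\,U_{j,\omega|l},
\]
where the $U_{j,\omega|l}\in\mR^\delta$ are independent standard Gaussian marks on the path to $\omega$. Let $\cF(t,h,s)$ be the mean log partition function. We claim that
\begin{equation}\label{eq:init}
\cF(0,h,s)+\frac n2\sum_lh_l\cT_l\le nS(\mu)+\frac{|s|^2}2+Cd\,(\log\delta+|h|_1).
\end{equation}
This is a form of the duality for spherical fields in \cite{OAI1,CM2}; we give a direct proof.

For $\delta\ge4$, one coordinate $x$ of a uniform point of $\mS^{\delta-1}$ has density at most $\frac12\sqrt\delta\,(1-x^2)^{(\delta-3)/2}$. For $b>0$, use $\sqrt\delta|U|x\le\frac{|U|^2}{2b}+\frac{b\delta x^2}2$ and $ye^{-by}\le1/(eb)$ with $y=1-x^2$. This gives
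\[
\log\int e^{\sqrt\delta U\cdot z}d\sigma(z)\le\frac{|U|^2}{2b}+\frac\delta2(b-1-\log b)+\frac32b+\frac12\log\delta .
\]
Put $\lambda_l=\lambda_\mu(q_l)$, $b_0=1/\lambda_0$, and $b_l=b_{l-1}+\zeta_lh_l$, and take $b=b_k$. Remove the perturbations by Jensen's inequality. The recursion of Fact A is monotone, and for each coordinate
\[
\frac1{\zeta_l}\log\mE\exp\frac{\zeta_l(x+\sqrt{h_l}Z)^2}{2b_l}=\frac{x^2}{2b_{l-1}}+\frac1{2\zeta_l}\log\frac{b_l}{b_{l-1}} .
\]
So (\ref{eq:init}) holds with $A/2$ in place of $S(\mu)$, where
\[
A=\sum_{l=1}^k\frac1{\zeta_l}\log\frac{b_l}{b_{l-1}}+b_k-1-\log b_k-\sum_{l=1}^kh_l(1-\cT_l).
\]
Since $1-\cT_l=\lambda_l+\zeta_lq_l=\lambda_{l-1}+\zeta_lq_{l-1}$, the last sum equals $b_kq_k+\sum_l(b_l\lambda_l-b_{l-1}\lambda_{l-1})/\zeta_l$. Also $\lambda_k=1-q_k$ and $2S(\mu)=\log\lambda_k+\sum_l\zeta_l^{-1}\log(\lambda_{l-1}/\lambda_l)$. Set $E_l=1+\log(b_l\lambda_l)-b_l\lambda_l\le0$, and note that $E_0=0$. Then
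\[
A-2S(\mu)=\sum_{l=1}^k\frac{E_l-E_{l-1}}{\zeta_l}-E_k=\sum_{l=1}^kE_l\Big(\frac1{\zeta_l}-\frac1{\zeta_{l+1}}\Big)\le0,
\]
which proves (\ref{eq:init}).

\step{(iv) Upper bound: the contact point.} On $[0,1]\times[0,\infty)^k\times\mR^P$, consider
\[
J(t,h,s)=\cF(t,h,s)+tm\big(\cE(\ell,\mu)-\sqrt\eta\big)+\frac n2\sum_lh_l(\cT_l-\eta)-2\sum_p(s_p-\tau)^2 .
\]
By (\ref{eq:init}) and $|\partial_t\cF|\le m\|\ell\|_\infty$, for large $\delta$ the function $J$ attains its maximum, and $\sup J(0,\cdot,\cdot)\le nS(\mu)+o(n)$. We show that a maximizer has $t=0$ when $\eta$ is small and $d,\delta$ are large.

At a maximizer, stationarity in $s$ gives $s_p\in[\tau,4\tau/3]$, and maximality gives $\nabla_p\le4r^2$. Hence $D_P=o(1)$ by (\ref{eq:DP}). Put $I=\omega\wedge\omega'$. Gaussian integration by parts gives $\partial_{h_l}\cF=-\frac n2\mE\av{R\,\1_{I\ge l}}$, also as a right derivative at $h_l=0$. Fact A gives $\cT_l=\mE\av{q_I\1_{I\ge l}}$. The conditions $\partial_{h_l}J\le0$ therefore read
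\begin{equation}\label{eq:first}
\mE\av{(R-q_I)\1_{I\ge l}}\ge-\eta,\qquad1\le l\le k .
\end{equation}
For $q\in[0,1)$ and $x\in[-1,1]$, one has $\xi(x)\ge\xi(q)+\xi'(q)(x-q)-x_-$. For $x\ge0$ this is convexity. For $x<0$ the tangent is nonpositive and $\xi(x)\ge x$. Averaging over the neurons,
\[
K\ge\xi(q_I)+\xi'(q_I)(R-q_I)-\frac1d\sum_j(R_j)_- .
\]
The function $\xi'(q_I)\1_{I\ge l}$ is a nonnegative combination of the $\1_{I\ge i}$, $i\ge l$, with total weight $\xi'(q_k)$. The event $\{I\ge l\}$ has probability $1-\zeta_l$. So (\ref{eq:unit}) and (\ref{eq:first}) give
\[
\cT_\nu(\zeta_l)\ge\mE\av{K\1_{I\ge l}}\ge\cT_{\xi_*\mu}(\zeta_l)-(2+\xi'(q_k))\eta,\qquad1\le l\le k .
\]
The inequality between the outer terms also holds at $\zeta_{k+1}=1$, and it holds at $\zeta_0=0$ because $q_0=0$. It extends to $[0,1]$, since $\cT_\nu$ is concave and $\cT_{\xi_*\mu}$ is linear between these points. Lemma \ref{lem:order} and (\ref{eq:pattern}) now give
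\[
\partial_t\cF=m\,\mE\log\av{e^{-\ell(H_a)}}\le-m\big(\cE(\ell,\mu)-C_1\eta-o(1)\big),
\]
where $C_1$ depends only on $\ell,\mu,\xi$. If $C_1\eta<\sqrt\eta$, then $\partial_tJ<0$ at the maximizer, which forces $t=0$.

Consequently $J(1,0,(\tau,\dots,\tau))\le nS(\mu)+o(n)$. Letting $\eta\to0$ gives $\limsup\frac1n\mE\log\cZ(\ell)\le S(\mu)-\alpha\cE(\ell,\mu)$.
\end{proof}

\subsection{From the free energy to exact memorization}\label{sec:hard}

Define
\[
\cG(\alpha,\kappa)\triangleq\inf_{\mu:\,S(\mu)<\infty}\big[S(\mu)-\alpha\cE_\kappa(\mu)\big],\qquad e(\ell)\triangleq\sup_{\gamma\in\Gamma}\big[\alpha\cE(\ell,\gamma)-\cS(\gamma)\big].
\]

\begin{lemma}\label{lem:var}
\emph{(i)} For bounded Lipschitz $\ell$, $-\cP(\beta\ell)/\beta\to e(\ell)$ as $\beta\to\infty$.

\emph{(ii)} If $\alpha<\alpha_c(\kappa)$, then $\cG(\alpha,\kappa)>-\infty$, and $\cG(\alpha,\kappa')\to\cG(\alpha,\kappa)$ as $\kappa'\downarrow\kappa$.
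\end{lemma}
\begin{proof}
(i) By Theorem \ref{thm:free}, $\cP(\beta\ell)$ is convex in $\beta$, so the limit exists. By scaling, $-\cP(\beta\ell)/\beta=\sup_\mu[\alpha\cE(\ell,\beta\mu)-S(\mu)/\beta]$. Given $\mu$ with $S(\mu)<\infty$, take $\gamma=\beta\mu+\theta\gamma_0$. Lemma \ref{lem:E}(i) and (\ref{eq:SS}) give
\[
-\cP(\beta\ell)/\beta\le e(\ell)+C\theta+\frac2\beta\log(1+\beta/\theta).
\]
Let $\beta\to\infty$ and then $\theta\to0$.

Conversely, fix $\gamma\in\Gamma$ and $t_0<1$. Put $\beta=\lambda_\gamma(t_0)/(1-t_0)$, and let $\mu=\gamma/\beta$ on $[0,t_0)$ and $\mu=1$ on $[t_0,1]$. Then $\beta\lambda_\mu=\lambda_\gamma$ on $[0,t_0]$, so $S(\mu)/\beta\le\cS(\gamma)$. Since $\gamma$ and $\xi'$ are both nondecreasing, Chebyshev's integral inequality gives $\int|\beta\mu-\gamma|\,d\xi\le2\int_{t_0}^1\gamma\,d\xi$. This tends to zero as $t_0\uparrow1$. At the same time $\beta\to\infty$, because $\cS(\gamma)<\infty$ forces $\gamma$ to be unbounded.

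(ii) Choose $\kappa'>\kappa$ with $\alpha<\alpha_c(\kappa')$. Given $\mu$, let $M=\max(S(\mu),M_0)$, for a large constant $M_0$, and let $t_0=1-M^{-2}$. As $\lambda_\mu\le\mu(t_0)+M^{-2}$,
\[
2M\ge\frac{t_0}{\mu(t_0)+M^{-2}}-2\log M .
\]
Hence $\mu(t_0)\ge1/(3M)$ and $I\triangleq\int_{t_0}^1\mu\,d\xi\ge1/(3M^3)$. Put $\gamma=\mu+M^{-4}\gamma_0\1_{[t_0,1)}$. Then $\int_{t_0}^1\gamma\,d\xi\le(1+C/M)I$, and (\ref{eq:SS}) with $\theta=M^{-6}$ gives $\cS(\gamma)\le M+C\log M$.

Let $u$ be feasible for $\cE_{\kappa'}(\gamma)$, and put $D=(\kappa'-Y^u_{t_0})_+$. Conditioning at time $t_0$ and using Cauchy--Schwarz,
\[
\mE D^2\le(1+C/M)\,I\ \mE\int_{t_0}^1\gamma u^2d\xi .
\]
For $\mu$, use the control equal to $u$ before $t_0$ and to $D/I$ afterwards. Its cost is at most $1+C/M$ times that of $u$. Its endpoint is at least $\kappa'+N$, where $N=B_1-B_{\xi(t_0)}$.

By (\ref{eq:rec}) and Lemma \ref{lem:E}(ii), applied on $[t_0,1]$ with weight $1$, the infimum of $\frac12\mE\int_{t_0}^1v^2d\xi$ over adapted $v$ with $N+\int_{t_0}^1v\,d\xi\ge\kappa-\kappa'$ equals $-\log\mP(N\ge\kappa-\kappa')$. This tends to zero as $M\to\infty$. The control $v/\mu$ can therefore be chosen with cost $o(M)$, and adding it achieves margin $\kappa$. By Minkowski's inequality, uniformly in $\mu$,
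\[
\sqrt{\cE_\kappa(\mu)}\le\sqrt{(1+C/M)(M+C\log M)/\alpha_c(\kappa')}+o(\sqrt M).
\]
For large $M_0$ this gives $\alpha\cE_\kappa(\mu)\le M$, and so $\cG(\alpha,\kappa)\ge-M_0$.

The function $\cG(\cdot,\kappa)$ is concave and finite on $(0,\alpha_c(\kappa))$, hence continuous there. Lemma \ref{lem:E}(iii) gives $\cG((1+C\epsilon)\alpha,\kappa)\le\cG(\alpha,\kappa+\epsilon)\le\cG(\alpha,\kappa)$ for small $\epsilon$, which proves the last claim.
\end{proof}

We next introduce constraints that survive small changes of the preactivations. Let $f_\pm(x)=\inf_{|x'-x|\le1/d}\pm f(x')$ for $|x|\le T$, and $f_\pm(x)=0$ otherwise. With $F=F_1+F_2$, the oscillation of $f$ on $[x-1/d,x+1/d]$ is at most $F(x+1/d)-F(x-1/d)$. Shifting the Gaussian density and using polynomial growth, we get
\begin{equation}\label{eq:fpm}
\mE|f_\pm(Z)\mp f(Z)|\le C/d,\qquad\mE|f_\pm(Z)\mp f(Z)|^2=o(1),\qquad\|f_\pm\|_\infty\le T^C .
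\end{equation}
Set $g_a(z)=(x_{aj}\cdot z_j)_{j\le d}$ and
\[
A_a\triangleq\Big\{g\in[-T,T]^d:\ d^{-1/2}\sum_jf_{y_aw_j}(g_j)>\kappa\Big\},\qquad
W_a(z)\triangleq\begin{cases}1,&g_a(z)\in A_a,\\ e^{-T},&\text{otherwise}.\end{cases}
\]
If $g_a(z)$ is within $1/d$ of a point of $A_a$ in the supremum norm, then $H_a(z)>\kappa$. By the central limit theorem, $A_a$ is nonempty for large $d$.

\begin{lemma}\label{lem:add}
For each $L$ there are $c\in(0,1]$ and $C$ such that, for large $d,\delta$, every deterministic probability measure $G\le e^{Ln}\sigma$ satisfies $\mE(\int W_a\,dG)^{-c}\le C$.
\end{lemma}
\begin{proof}
If $K>1-\rho$, then $|R_j|>1-2\rho$ for at least half of the $j$. A uniform point of the sphere has $|R_j|\ge x$ with probability at most $(1-x^2)^{(\delta-1)/2}$. Therefore
\[
G^{\otimes2}(K>1-\rho)\le e^{Ln}2^d(4\rho)^{n/8}\le e^{-n}
\]
for a small $\rho=\rho(L)$. Let $2\le k\le e^T$. Except with probability $k^2e^{-n}\le1/k$, independent samples $z^1,\dots,z^k$ from $G$ have $K\le1-\rho$ pairwise. Fix such points.

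Let $V_i$ be the variable $d^{-1/2}\sum_jf_{y_aw_j}(x_{aj}\cdot z^i_j)$ minus its mean, which is $o(1)$. Let $M=\max_iV_i$. By (\ref{eq:fpm}), $\mE(V_i-V_{i'})^2\ge\rho$ for $i\ne i'$. Sudakov's inequality bounds the expected maximum of the Gaussian vector with the same covariance below by $c_1\sqrt{\rho\log k}$. Apply Lindeberg replacement over $j$ to the smooth maximum $\beta^{-1}\log\sum_ie^{\beta V_i}$ with $\beta=\log k$. This function is within $1$ of the maximum, and its third derivative in a direction $v$ is at most $C\beta^2|v|_\infty^3$. The replacement error is $O(T^Cd^{-1/2})$, so
\[
c_1\sqrt{\rho\log k}-2\le\mE M\le C\sqrt T .
\]
For a maximum of sums of independent centered terms bounded by $b$, the Klein--Rio inequality \cite{KR} gives
\[
\mP(M\le\mE M-x)\le\exp\Big(-\frac{x^2}{2\max_i\mE V_i^2+4b\,\mE M+3bx}\Big).
\]
Here $b=2T^Cd^{-1/2}$, so $\mP(M\le\kappa+1)\le Ck^{-2c}$ for some $c\in(0,1/2]$. The probability that some $|x_{aj}\cdot z^i_j|$ exceeds $T$ is at most $2kde^{-T^2/2}\le1/k$.

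Thus $p=G\{z:g_a(z)\in A_a\}$ satisfies $\mE(1-p)^k\le Ck^{-2c}$, and so $\mP(p\le1/k)\le4Ck^{-2c}$. Since $\int W_a\,dG\ge\max(p,e^{-T})$, the bound $\mP(\int W_a\,dG\le1/k)\le4Ck^{-2c}$ holds for every $k\ge2$. The lemma follows.
\end{proof}

Fix points $g^*_a\in A_a$, and define the set of near solutions by
\[
\phi_a(z)=\1_{g_a(z)\notin A_a}\big(1+|g_a(z)-g_a^*|^2\big),\qquad\cN=\Big\{z:\ \sum_a\phi_a(z)<nd^{-9}\Big\}.
\]
The correction vector in the next proof is similar to the dual certificates of Cand\`es and Tao \cite{CT}.

\begin{lemma}\label{lem:repair}
With probability tending to one, $\cV_\kappa\ge e^{-o(n)}\sigma(\cN)$.
\end{lemma}
\begin{proof}
If $\delta\le d^8$, then $nd^{-9}\le1$ and every point of $\cN$ is a solution. Assume $\delta>d^8$ and let $k=\lceil\delta/d\rceil$, so that $\log(d\binom mk)=o(\delta)$. By the standard singular value bounds for Gaussian matrices, with probability tending to one every $X_j$ has the following properties. Its norm is at most $C\sqrt{d\delta}$, its rows have norm at most $2\sqrt\delta$, and $|X_j^Tu|\ge\frac12\sqrt\delta|u|$ for all $k$-sparse $u$. We work on this event.

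Fix $z\in\cN$. Define $r_j\in\mR^m$ by $r_{ja}=g^*_{aj}-x_{aj}\cdot z_j$ if $g_a(z)\notin A_a$, and $r_{ja}=0$ otherwise. Then $|r_j|\le d^{-4}\sqrt\delta$. By the minimax theorem,
\[
\min_{|v|\le2d^{-4}}|r_j-X_jv|_\infty=\max_{|u|_1\le1}\big(u\cdot r_j-2d^{-4}|X_j^Tu|\big).
\]
Split $u=u'+u''$, where $u'$ holds the $k$ entries of largest modulus. Then $|u''|\le k^{-1/2}$ and $u'\cdot r_j\le2d^{-4}|X_j^Tu'|$. So the right side is at most $(|r_j|+2d^{-4}\|X_j\|)k^{-1/2}\le Cd^{-3}$. Let $v_j$ be a minimizer.

Let the $\chi_j$ be independent $N(0,d^{-6}\delta^{-1}I_\delta)$ vectors, and let $\cK_j=\{\chi:|\chi|\le2d^{-3},\ |X_j\chi|_\infty\le d^{-2}\}$. The Gaussian correlation inequality \cite{Roy} gives $\mP(\chi_j\in\cK_j)\ge\frac34(1-2e^{-d^2/8})^m$. Since $\cK_j$ is symmetric, shifting the Gaussian density gives
\[
\mP(\chi_j\in v_j+\cK_j)\ge e^{-2\delta/d^2}\,\mP(\chi_j\in\cK_j)\ge e^{-o(\delta)} .
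\]
Put $\tilde z_j=(z_j+\chi_j)/|z_j+\chi_j|$. Suppose that $\chi_j\in v_j+\cK_j$ for all $j$. Then $|z_j+\chi_j|=1+O(d^{-3})$, and
\[
|X_j\tilde z_j-(X_jz_j+r_j)|_\infty=O(d^{-2}+Td^{-3})\le1/d .
\]
Each $g_a(\tilde z)$ is thus within $1/d$ of a point of $A_a$, and $\tilde z$ is a solution. This happens with probability at least $e^{-o(n)}$, uniformly in $z\in\cN$. Finally, if $z$ has law $\sigma$, so does $\tilde z$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:cap}
Assume the setup of Section \ref{sec:ass}. Let $\kappa\in\mR$, and let $\alpha_c(\kappa)$ be as in (\ref{eq:cap}).

\emph{(i)} If $\alpha<\alpha_c(\kappa)$, then $\frac1n\log\cV_\kappa\to\cG(\alpha,\kappa)>-\infty$ in probability.

\emph{(ii)} For every $\alpha$, $N_\kappa/n\to e(\1_{(-\infty,\kappa)})$ in probability. This limit is positive if $\alpha>\alpha_c(\kappa)$.

\noindent In particular,
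\[
\mP\big(\text{the data set is memorized with margin }\kappa\big)\longrightarrow\begin{cases}1,&\alpha<\alpha_c(\kappa),\\0,&\alpha>\alpha_c(\kappa).\end{cases}
\]
\end{theorem}
\begin{proof}
(i) We have $\cV_\kappa\le\cZ(b\ell^\kappa)$, and $\inf_b\cP(b\ell^\kappa)=\cG(\alpha,\kappa)$ by Lemma \ref{lem:E}(ii). Theorem \ref{thm:free} gives the upper bound.

For the lower bound, take $\kappa'>\kappa$ with $\alpha<\alpha_c(\kappa')$. Put $\cG'=\cG(\alpha,\kappa')$, which is finite by Lemma \ref{lem:var}(ii), and put $L=1-\cG'$ and $\ell=b\ell^{\kappa'}$. Let $\cZ_a$ be $\cZ(\ell)$ with its first $a$ factors replaced by $W_1,\dots,W_a$, and let $\Psi_a=\log\max(\cZ_a,e^{-Ln})$. Theorem \ref{thm:free} gives $\liminf\mE\Psi_0/n\ge\cG'$.

To compare $\Psi_{a-1}$ and $\Psi_a$, delete factor $a$. If the remaining integral is below $e^{-Ln}$, then $\Psi_{a-1}=\Psi_a$. Otherwise its Gibbs measure $\av\cdot_a$ has density at most $e^{Ln}$, since all factors are at most one. In that case
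\[
\Psi_{a-1}-\Psi_a\le\log\Big(1+\frac{\av{(e^{-\ell(H_a)}-W_a)_+}_a}{\av{W_a}_a}\Big).
\]
For fixed $z$, (\ref{eq:fpm}) shows that the event $\{g_a(z)\notin A_a,\ H_a(z)>(\kappa+\kappa')/2\}$ has probability $o(1)$. So the numerator has mean at most $e^{-c_2b}+o(1)$, with $c_2=\min(1,(\kappa'-\kappa)/2)$. Use $\log(1+x)\le\frac2cx^{c/2}$, Cauchy--Schwarz, and Lemma \ref{lem:add} to get
\[
\mE(\Psi_{a-1}-\Psi_a)\le C\big(e^{-c_2b}+o(1)\big)^{c/2},
\]
where $c,C$ do not depend on $b$. Neither does $\Psi_m$, so $\liminf\mE\Psi_m/n\ge\cG'$.

From now on, $\av\cdot_a$ refers to deleting factor $a$ from $\cZ_m$. This deletion changes $\Psi_m$ only when the remaining integral is at least $e^{-Ln}$, and then by at most $-\log\av{W_a}_a$. Lemma \ref{lem:add} and the Efron--Stein inequality give ${\rm Var}\,\Psi_m=O(n)$. Since $\cG'>-L$, with probability tending to one
\begin{equation}\label{eq:Zm}
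\cZ_m\ge e^{n(\cG'-o(1))} .
\end{equation}
The Gibbs measure of $\cZ_m$ satisfies $\av{\phi_a}=\av{\phi_a}_a\,e^{-T}/\av{W_a}_a$, and $e^{-T}/\av{W_a}_a\le1$. Also $\mE\phi_a(z)^2\le Cd^4$ for every $z$. Cauchy--Schwarz and Lemma \ref{lem:add} give
\[
\mE\Big[\1_{\cZ_m\ge e^{-Ln}}\sum_a\av{\phi_a}\Big]\le Cmd^2e^{-cT/2}=o(nd^{-9}).
\]
With probability tending to one, $\cN$ therefore has Gibbs mass at least $1/2$, and so $\sigma(\cN)\ge\cZ_m/2$. Combine this with (\ref{eq:Zm}) and Lemma \ref{lem:repair}, and let $\kappa'\downarrow\kappa$ using Lemma \ref{lem:var}(ii).

(ii) In (\ref{eq:sand}), take the limit (\ref{eq:regime}), then $\beta\to\infty$, and then $r\to0$. Theorem \ref{thm:free} and Lemmas \ref{lem:cont} and \ref{lem:var}(i) give ${\mathcal L}(\ell)\to e(\ell)$ in probability for every bounded Lipschitz $\ell$.

Write $\iota_\kappa=\1_{(-\infty,\kappa)}$. Adding $\epsilon/|\gamma|$ to a control and using $1/(2|\gamma|)\le\cS(\gamma)$ shows that
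\[
\cE(\iota_\kappa,\gamma)\le\cE(\iota_{\kappa+\epsilon},\gamma)\le(1+\epsilon)\cE(\iota_\kappa,\gamma)+(\epsilon+\epsilon^2)\cS(\gamma).
\]
Multiplying $\gamma$ by large constants shows that $e(\iota_\kappa)\ge0$, so only $\gamma$ with $\cS(\gamma)\le\alpha+1$ matter in the supremum. Hence $e(\iota_\kappa)$ is continuous in $\kappa$. Choosing Lipschitz losses with $\iota_{\kappa-\epsilon}\le\ell_-\le\iota_\kappa\le\ell_+\le\iota_{\kappa+\epsilon}$ gives the limit of $N_\kappa/n$.

If $\alpha>\alpha_c(\kappa)$, Lemma \ref{lem:E}(ii) provides $\gamma\in\Gamma$ and $b$ with $\alpha\cE(b\ell^\kappa,\gamma)>\cS(\gamma)$. Dividing by $b$ gives $\alpha\cE(\ell^\kappa,b\gamma)>\cS(b\gamma)$. Therefore $e(\iota_\kappa)\ge e(\ell^\kappa)>0$.
\end{proof}

\section{Practical use and particular activations}

Every $\gamma\in\Gamma$ gives an upper bound on the capacity. We now show that the finite-dimensional families of \cite{Sto} suffice whenever $\xi'(1)<\infty$.

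\subsection{General $r$-th level of lifting}

Take $1=p_1\ge p_2\ge\dots\ge p_{r+1}=0$, $c_2\ge\dots\ge c_r\ge c_{r+1}=0$, and $\Delta>0$. Let $\gamma=c_k$ on $[p_k,p_{k-1})$, let $\lambda=\Delta+\lambda_\gamma$, and set
\[
\cS(\gamma,\Delta)=\frac12\int_0^1\frac{dt}{\lambda(t)},\qquad\cE_\kappa(\gamma,\Delta)=\cE\Big(\frac{(\kappa-\cdot)_+^2}{2\Delta\xi'(1)},\gamma\Big),\qquad\alpha^{(r)}(\kappa)=\inf_{p,c,\Delta}\frac{\cS(\gamma,\Delta)}{\cE_\kappa(\gamma,\Delta)} .
\]
By (\ref{eq:rec}), the denominator is an $r$-fold Gaussian integral.

This ratio is the value of $\alpha$ at which the $r$-level dual of \cite[Section 4.1]{Sto} vanishes, once its auxiliary variables are eliminated. To see this, take $\kappa=0$ and $\gamma_{sq}=\Delta/2$. The coefficients $\bar b_k^2$ of \cite{Sto} equal $(\xi(p_{k-1})-\xi(p_k))/\xi'(1)$. The dual, in the form displayed there for $r=3$, is then
\[
\bar\psi_{rd}=\frac12\sum_{k=2}^rc_k(p_{k-1}q_{k-1}-p_kq_k)-\gamma_{sq}^{(p)}+\gamma_{sq}+\Big[\sum_{k=2}^r\frac1{2c_k}\log\frac{\Theta_k}{\Theta_{k-1}}-\frac{q_r}{2\Theta_r}\Big]+\alpha\cE_0(\gamma,\Delta),
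\]
with $\Theta_1=2\gamma_{sq}^{(p)}$ and $\Theta_k=\Theta_{k-1}-c_k(q_{k-1}-q_k)$. Our ratio is invariant under a joint rescaling of $(c,\Delta)$, so we may assume $\int_0^1\lambda^{-2}=1$. Substitute
\begin{equation}\label{eq:dict}
q_k=\int_0^{p_k}\lambda(t)^{-2}dt,\qquad\gamma_{sq}^{(p)}=\frac1{2\Delta}.
\end{equation}
Then $\Theta_k=1/\lambda(p_k)$, and the bracket equals $-\cS(\gamma,\Delta)$. Integration by parts shows that the first term equals $\frac12(1/\Delta-\Delta)$. Hence $\bar\psi_{rd}=\alpha\cE_0(\gamma,\Delta)-\cS(\gamma,\Delta)$.

\begin{theorem}\label{thm:lift}
If $\xi'(1)<\infty$, then $\alpha^{(1)}(\kappa)\ge\alpha^{(2)}(\kappa)\ge\dots$ and $\lim_{r\to\infty}\alpha^{(r)}(\kappa)=\alpha_c(\kappa)$.
\end{theorem}
\begin{proof}
The parameter sets are nested, which gives monotonicity. Given $(\gamma,\Delta)$, let
\[
\gamma_\epsilon(t)=\gamma(t)+\frac{\Delta\,\1_{t\ge1-\epsilon}}{2\sqrt{\epsilon(1-t)}} .
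\]
Then $\gamma_\epsilon\in\Gamma$, $\cS(\gamma_\epsilon)\le\cS(\gamma,\Delta)+\epsilon/\Delta$, and $\int(\gamma_\epsilon-\gamma)\,d\xi\le\Delta\xi'(1)$. By Cauchy--Schwarz, any $u$ feasible for $\cE_\kappa(\gamma_\epsilon)$ satisfies
\[
\Big(\kappa-B_1-\int\gamma u\,d\xi\Big)_+^2\le\Delta\xi'(1)\int(\gamma_\epsilon-\gamma)u^2d\xi .
\]
So $\cE_\kappa(\gamma_\epsilon)\ge\cE_\kappa(\gamma,\Delta)$. Letting $\epsilon\to0$ gives $\alpha_c\le\alpha^{(r)}$.

Conversely, fix $\gamma\in\Gamma$ and $b,\Delta>0$. Choose a nondecreasing step function $0\le\gamma'\le\gamma$ with $\int(\gamma-\gamma')\,dt\le\Delta$. Then $\cS(\gamma',\Delta)\le\cS(\gamma)$. Lemma \ref{lem:E}(i) and the inequality $x^2/(2s)\ge bx-b^2s/2$ give
\[
\cE_\kappa(\gamma',\Delta)\ge\cE(b\ell^\kappa,\gamma)-b^2\Delta\xi'(1)/2 .
\]
Let $\Delta\to0$ and then $b\to\infty$. By Lemma \ref{lem:E}(ii), $\inf_r\alpha^{(r)}\le\cS(\gamma)/\cE_\kappa(\gamma)$.
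\end{proof}

\subsection{ReLU, quadratic, erf, and tanh activations}

These four activations satisfy our assumptions and have $\xi'(1)=\mE f'(Z)^2<\infty$. At $\kappa=0$, the first level is $\alpha^{(1)}=2\xi'(1)$. The choice $\gamma\equiv\rho\Delta$ is the partial second level of \cite{Sto}, and it gives
\[
\alpha_c(0)\le\inf_{\rho>0}\ \frac{\log(1+\rho)}{-2\log\big(\frac12+\frac12(1+\rho/\xi'(1))^{-1/2}\big)} .
\]
Taking $\rho=1.242$ for ReLU and $\rho=5.409$ for the quadratic activation gives $\alpha_c(0)<2.851$ and $\alpha_c(0)<3.382$, respectively.

The third level parameters tabulated in \cite{Sto} agree numerically with (\ref{eq:dict}). For ReLU, for example, (\ref{eq:dict}) gives $(q_3,q_2)=(0.3331,0.7027)$, against the tabulated $(0.3331,0.7026)$. The last column of Table \ref{tab} thus consists of numerical evaluations of proved upper bounds. We have not repeated those integrations.

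\subsection{Sign activations}

Here $\xi(t)=\frac2\pi\arcsin t$ and $\xi'(1)=\infty$, so the wide formulas of \cite{Sto} degenerate at every level. Theorem \ref{thm:cap} applies unchanged and identifies the limiting capacity of the classical tree committee machine as (\ref{eq:cap}) with this kernel. Since the limit is finite, the $\sqrt{\log d}$ growth predicted in \cite{MZ} does not occur for Gaussian patterns.

\subsection{Summary}

Table \ref{tab} lists the kernels to be used in (\ref{eq:cap}), together with the finite level values.

\begin{table}[h]
\centering
\caption{\emph{Wide} treelike networks: kernels and upper bounds on $\alpha_c(0)$}\label{tab}\vspace{.1in}
\def\arraystretch{1.3}
\begin{tabular}{c||c|c|c}\hline\hline
Activation & $\xi(t)$ & $\alpha^{(1)}$ & Third level, from \cite{Sto}\\\hline\hline
ReLU & $\big(\sqrt{1-t^2}+t(\pi-\arccos t)-1\big)/(\pi-1)$ & $2.9339$ & $2.6534$\\\hline
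Quadratic & $t^2$ & $4$ & $3.3669$\\\hline
erf & $\arcsin(2t/3)/\arcsin(2/3)$ & $2.4514$ & $2.3744$\\\hline
tanh & $\mE[\tanh Z\tanh Z']/\mE\tanh^2Z$ & $2.3556$ & $2.3058$\\\hline
sign & $\frac2\pi\arcsin t$ & $\infty$ & not defined\\\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}

We proved that the memory capacity of wide treelike networks converges to the ratio (\ref{eq:cap}). The result holds for continuous and discontinuous activations, at every margin, and for any relative growth of the width and the block size. We also determined the volume of solutions below capacity and the minimal number of errors above it. For activations with $\xi'(1)<\infty$, the lifting hierarchy of \cite{Sto} converges to the capacity from above.

Our proof uses Gaussian patterns, unit-norm neurons, and $\delta\to\infty$. Bounded block size, trainable norms, and other pattern distributions are not covered, and we give no rate of convergence in $d$ or $r$.

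\begin{thebibliography}{99}

\bibitem{ASS} M.~Aizenman, R.~Sims, and S.~L. Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B}, 68:214403, 2003.

\bibitem{AMZ} B.~L. Annesi, E.~M. Malatesta, and F.~Zamponi. Exact full-RSB SAT/UNSAT transition in infinitely wide two-layer neural networks. \emph{SciPost Phys.}, 18:118, 2025.

\bibitem{AC} A.~Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.}, 335:1429--1444, 2015.

\bibitem{BMZ} C.~Baldassi, E.~M. Malatesta, and R.~Zecchina. Properties of the geometry of solutions and capacity of multilayer neural networks with rectified linear unit activations. \emph{Phys. Rev. Lett.}, 123:170602, 2019.

\bibitem{BHS} E.~Barkai, D.~Hansel, and H.~Sompolinsky. Broken symmetries in multilayered perceptrons. \emph{Phys. Rev. A}, 45:4146, 1992.

\bibitem{CT} E.~J. Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 51:4203--4215, 2005.

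\bibitem{CM2} H.-B. Chen and J.-C. Mourrat. Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710, 2026.

\bibitem{CM1} H.-B. Chen and J.-C. Mourrat. On Hamilton--Jacobi equations and perceptron models. arXiv:2611.20870, 2026.

\bibitem{Cover} T.~Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, EC-14:326--334, 1965.

\bibitem{CS} A.~Crisanti and H.-J. Sommers. The spherical $p$-spin interaction spin glass model: the statics. \emph{Z. Phys. B}, 87:341--354, 1992.

\bibitem{EKTVZ} A.~Engel, H.~M. K\"ohler, F.~Tschepke, H.~Vollmayr, and A.~Zippelius. Storage capacity and learning algorithms for two-layer neural networks. \emph{Phys. Rev. A}, 45:7590, 1992.

\bibitem{Gar} E.~Gardner. The space of interactions in neural network models. \emph{J. Phys. A}, 21:257--270, 1988.

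\bibitem{GN} E.~Gin\'e and R.~Nickl. \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.

\bibitem{KR} T.~Klein and E.~Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.}, 33:1060--1077, 2005.

\bibitem{MD} G.~J. Mitchison and R.~M. Durbin. Bounds on the learning capacity of some multi-layer networks. \emph{Biol. Cybern.}, 60:345--365, 1989.

\bibitem{MZ} R.~Monasson and R.~Zecchina. Weight space structure and internal representations: a direct approach to learning and generalization in multilayer neural networks. \emph{Phys. Rev. Lett.}, 75:2432, 1995.

\bibitem{Mou} J.-C. Mourrat. Nonconvex interactions in mean-field spin glasses. \emph{Probab. Math. Phys.}, 2:281--339, 2021.

\bibitem{OAI1} OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, September 2026.

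\bibitem{OAI2} OpenAI. Microscopic jamming in the negative spherical perceptron. Preprint, github.com/openai/math, September 2026.

\bibitem{Pan1} D.~Panchenko. The Parisi ultrametricity conjecture. \emph{Ann. of Math.}, 177:383--393, 2013.

\bibitem{Pan2} D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.

\bibitem{PT} D.~Panchenko and M.~Talagrand. On one property of Derrida--Ruelle cascades. \emph{C. R. Math. Acad. Sci. Paris}, 345:653--656, 2007.

\bibitem{Roy} T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.}, 48:139--145, 2014.

\bibitem{ST} M.~Shcherbina and B.~Tirozzi. Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.}, 234:383--422, 2003.

\bibitem{Sto1} M.~Stojnic. Capacity of the treelike sign perceptrons neural networks with one hidden layer -- RDT based upper bounds. arXiv:2312.08244, 2023.

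\bibitem{Sto2} M.~Stojnic. Lifted RDT based capacity analysis of the 1-hidden layer treelike sign perceptrons neural networks. arXiv:2312.08257, 2023.

\bibitem{Sto} M.~Stojnic. Exact capacity of the wide hidden layer treelike neural networks with generic activations. arXiv:2402.05719, 2024.

\bibitem{Sto3} M.~Stojnic. Fixed width treelike neural networks capacity analysis -- generic activations. arXiv:2402.05696, 2024.

\bibitem{Tal} M.~Talagrand. \emph{Mean Field Models for Spin Glasses}, Volume II, Chapters 8 and 9. Springer, 2011.

\bibitem{ZP} J.~A. Zavatone-Veth and C.~Pehlevan. Activation function dependence of the storage capacity of treelike neural networks. \emph{Phys. Rev. E}, 103:L020301, 2021.

\end{thebibliography}

\end{document}
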